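# A Direct Convergence Proof for Greedy-GQ

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem for *Greedy-GQ*, the off-policy control algorithm of Maei, Szepesvári, Bhatnagar and Sutton (2010). It rests on one inequality for the squared distance from the iterate to a reference point. With the origin as reference, the inequality gives boundedness. With a limit point of least projected Bellman error as reference, it gives convergence to a single point, which is more than the original theorem claims. No differential inclusions or general stochastic approximation theorems are used. Read literally, the original statement is false, as we show by examples, and we prove it with two corrections. Stationarity is understood through the chain-rule formula from which the algorithm was derived, and the data satisfy an averaging condition, which we show to be necessary.

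---

An off-policy control algorithm learns a good policy from data generated by a different one. With linear function approximation, Q-learning can diverge on this task (Baird, 1995). Greedy-GQ avoids divergence by approximately descending the projected Bellman error $J$. The main theorem of Maei et al. (2010) says that its iterates stay bounded and approach the stationary points of $J$ with probability one.

The theorem is difficult because $J$ is neither convex nor smooth, the update is discontinuous, and there are two timescales. The original argument uses two stochastic approximation theorems whose proofs are omitted, a stability result for switched systems, and an analysis of Filippov solutions that is also omitted. We know of no complete proof for greedy target policies. Finite-time analyses assume a smooth policy class (Wang & Zou, 2020; Xu & Liang, 2020; Wang et al., 2024). The two-timescale stability theorems of Lakshminarayanan & Bhatnagar (2017) and Mahadevan et al. (2026) require Lipschitz updates. Davis et al. (2020) and Bolte et al. (2023) treat nonsmooth objectives, on one timescale, through differential inclusions. Lai & Song (2025) use stratifications to prove that bounded subgradient sequences converge for step sizes of order $1/t$.

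Our proof has four useful properties: 1) its only probabilistic tools are martingale convergence and Scheffé's lemma; 2) one inequality yields both boundedness and convergence; 3) it covers a single trajectory as well as independent samples; and 4) it shows that the parameters themselves converge.

Several ingredients are classical. Averaging over blocks of time goes back to Kushner & Clark (1978), and squared distance is the usual potential for convex subgradient methods (Shor, 1985). Expanding a function with a subgradient taken at the moving point is the idea behind semismoothness (Mifflin, 1977) and Norkin's generalized differentiability. The closest argument in spirit is that of Ermoliev & Norkin (1998), who follow Nurminskii in reasoning locally around limit points. The piecewise quadratic form of $J$ was noted by Maei et al., and Lee & Yang (2026) study the same geometry for the unprojected Bellman residual. Our observation is that around *every* point, $J$ satisfies the inequality of a strongly convex function. The iterates therefore cannot leave their lowest limit point.

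## 1. The learning problem

Consider an MDP with countable state and action sets and discount factor $\gamma\in[0,1)$. A fixed behavior policy generates transitions $(S_t,A_t,R_{t+1},S'_t)$, where $S'_t=S_{t+1}$. The process is in steady state, with state distribution $\mu$, and we discard states of probability zero. These are conditions (M1), (M3) and (M4) of Maei et al. We also allow the transitions to be independent draws from the steady-state law.

Let $Y_t=(S_t,A_t,S'_t)$ and let $p$ be its distribution. Let $\mathcal H_t$ be the history before transition $t$ is drawn, including the algorithm's past random choices. On a trajectory, $\mathcal H_t$ includes $S_t$.

Action values are approximated by $\theta^\top\varphi(s,a)$ with $\theta\in\mathbb R^d$, and each $\theta$ determines a target policy $\pi_\theta$. Write
$$\varphi_t=\varphi(S_t,A_t),\qquad \varphi_\pi(s)=\sum_a\pi(a|s)\varphi(s,a),\qquad V_\theta(s)=\theta^\top\varphi_{\pi_\theta}(s).$$
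Maei et al. take $\pi_\theta$ to be either greedy or differentiable in $\theta$. We assume only a property that these cases share, namely that $V_\theta(s)$ is continuous in $\theta$. The symbol $\partial$ denotes the Fréchet subdifferential in $\theta$: thus $u\in\partial f(\theta)$ means $f(\theta+v)\ge f(\theta)+u^\top v-o(\|v\|)$.

## 2. Greedy-GQ and its stationary points

Define
$$F_t(\theta)=\big(R_{t+1}+\gamma V_\theta(S'_t)-\theta^\top\varphi_t\big)\varphi_t,\qquad C_t=\varphi_t\varphi_t^\top,$$
and let $F(\theta)$ and $C$ be their expectations. The projected Bellman error and the target of the auxiliary weights are
$$J(\theta)=F(\theta)^\top C^{-1}F(\theta),\qquad w^*(\theta)=C^{-1}F(\theta).$$
Given an estimate $\hat\varphi_{t+1}$ of a subgradient of $V_{\theta_t}(S'_t)$, Greedy-GQ sets
$$\theta_{t+1}=\theta_t+\alpha_tG_t,\qquad G_t=F_t(\theta_t)-\gamma\hat\varphi_{t+1}\varphi_t^\top w_t,\tag{1}$$
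$$w_{t+1}=w_t+\beta_t\big(F_t(\theta_t)-C_tw_t\big).\tag{2}$$

Maei et al. derive (1) by applying the chain rule to $\frac12J$. Their formula produces the vectors
$$D(\theta)=\Big\{-F(\theta)+\gamma\,\mathbb E\big[\psi(Y_t)\varphi_t^\top\big]w^*(\theta)\ :\ \psi(s,a,s')\in\partial V_\theta(s')\text{ for all }s,a,s'\Big\},\tag{3}$$
which they treat as elements of $\frac12\partial J(\theta)$. We call $\theta$ *stationary* if $0\in D(\theta)$.

The chain rule can fail where actions are tied, and Section 4 shows that the conclusion $0\in\partial J(\theta)$ can then fail too. Wherever the chain rule is valid, our result gives that conclusion.

## 3. Convergence analysis

We keep the original labels for the conditions.

**(P1–P2)** $\Phi=\sup_{s,a}\|\varphi(s,a)\|$ is finite, and $C$ is nonsingular.

**(S1–S4)** The step sizes are positive and deterministic, $\sum\alpha_t=\sum\beta_t=\infty$, $\sum(\alpha_t^2+\beta_t^2)<\infty$, and $\alpha_t/\beta_t\to0$.

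**(L1)** As $c\to\infty$, $\pi_{c\theta}(a|s)$ converges to $\pi^{(\infty)}_\theta(a|s)$, uniformly for $\theta$ in compact sets.

**(L2)** The set $\mathcal L$ of these limiting policies is finite.

**(L3)** $A_\pi=\mathbb E[\varphi_t(\varphi_t-\gamma\varphi_\pi(S'_t))^\top]$ is nonsingular for each $\pi\in\mathcal L$.

**(G1)** Each $\partial V_\theta(s)$ is nonempty, and $\psi_t:=\mathbb E[\hat\varphi_{t+1}\mid\mathcal H_t,Y_t]\in\partial V_{\theta_t}(S'_t)$.

**(M2, B1)** $\mathbb E[R_{t+1}^2+\|\hat\varphi_{t+1}\|^2\mid\mathcal H_t]$ is bounded by a constant.

The last two lines are written in the conditional form in which the original proof uses them. They follow from the printed form when there are finitely many states and the law of $\hat\varphi_{t+1}$ depends only on $\theta_t$ and $S'_t$.

The original proof also treats the update noise as a martingale difference sequence. This is right for independent transitions, but in general not along a trajectory. We use the following condition instead. For $c\in\{\alpha,\beta\}$ and $h\in\{1,\frac12,\frac13,\dots\}$, let $n'$ be the first integer with $\sum_{t=n}^{n'-1}c_t\ge h$. We call $[n,n')$ a *block* and write $\sum^{(n)}$ for the sum over its times $t$. Since $c_t\to0$, we have $\sum^{(n)}c_t\to h$.

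**(E)** For all such $c,h$ and each state $s$, $\ \sum^{(n)}c_t\mathbb I\{S_t=s\}\to h\mu(s)$ almost surely as $n\to\infty$.

Appendix A verifies (E) for independent transitions and for uniformly ergodic chains, including all finite irreducible aperiodic ones. Section 4 shows that it cannot be weakened.

**Theorem 1.** *Under these conditions, with probability one the iterates of Greedy-GQ are bounded, $(\theta_t,w_t)$ converges to a point $(\theta_\infty,w^*(\theta_\infty))$, and $0\in D(\theta_\infty)$.*

We first establish the local geometry of $J$. Next we show that $w_t$ tracks $w^*(\theta_t)$, without assuming boundedness. These two facts give the distance inequality, from which the theorem follows.

### 3.1. The geometry of the objective

**Lemma 2.** *Every $\pi_\theta$ belongs to $\mathcal L$, and $V_\theta(s)$ is convex and $\Phi$-Lipschitz in $\theta$. Moreover, there are $\sigma>0$ and radii $r(x)>0$, with $r(0)=\infty$, such that whenever $\|\theta-x\|<r(x)$,*
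$$\psi^\top(\theta-x)=V_\theta(s)-V_x(s)\quad\text{and}\quad\psi\in\partial V_x(s)\qquad\text{for all }s\text{ and all }\psi\in\partial V_\theta(s),\tag{4}$$
$$2w^*(\theta)^\top\big(F(\theta)-F(x)\big)\ge J(\theta)-J(x)+\sigma\|\theta-x\|^2.\tag{5}$$

*Proof.* By definition, $\pi^{(\infty)}_{\theta/c}=\pi^{(\infty)}_\theta$. Applying (L1) on the segment from $0$ to $\theta$ gives
$$\pi_\theta-\pi_\theta^{(\infty)}=\pi_{c(\theta/c)}-\pi^{(\infty)}_{\theta/c}\to0,$$
so $\pi_\theta=\pi^{(\infty)}_\theta\in\mathcal L$. Along any line, $V_\theta(s)$ is therefore a continuous selection from finitely many affine functions. At each breakpoint the existence of a subgradient forces the slope to increase. This proves convexity, and $\|\varphi_\pi(s)\|\le\Phi$ gives the Lipschitz bound.

For $\pi\in\mathcal L$, the set $\Theta_\pi=\{\theta:V_\theta(s)=\theta^\top\varphi_\pi(s)\text{ for all }s\}$ is closed and contains $0$. Let $r(x)$ be the distance from $x$ to the union of those $\Theta_\pi$ that miss $x$, or $\infty$ if there are none. If $\|\theta-x\|<r(x)$, then $\Theta_{\pi_\theta}$ contains $\theta$ and hence also $x$. Thus
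$$V_\theta(s)-V_x(s)=\varphi_{\pi_\theta}(s)^\top(\theta-x),\qquad F(\theta)-F(x)=-A_{\pi_\theta}(\theta-x).\tag{6}$$

For (4), suppose $\theta\ne x$. The quotient $(V_{x+u(\theta-x)}(s)-V_x(s))/u$ is continuous on $0<u<r(x)/\|\theta-x\|$. By (6) it takes finitely many values, so it is constant. Hence $V_{x+u(\theta-x)}(s)$ is affine in $u$ on both sides of $u=1$, with slope $V_\theta(s)-V_x(s)$. This gives the identity in (4). The inclusion follows because, for every $z$,
$$V_z(s)\ge V_\theta(s)+\psi^\top(z-\theta)=V_x(s)+\psi^\top(z-x).$$

The left side of (5) equals $J(\theta)-J(x)+\|C^{-1/2}(F(\theta)-F(x))\|^2$. By (6), (L2) and (L3), the last term is at least $\sigma\|\theta-x\|^2$ for a fixed $\sigma>0$. □

In particular, $F_t$, $F$ and $w^*$ are Lipschitz with a deterministic constant, and $\|\psi_t\|\le\Phi$.

### 3.2. Averaging and tracking

We use two standard facts. A series of martingale differences with summable second moments converges almost surely. If nonnegative summable functions on a countable set converge pointwise to a summable limit, and their sums converge to its sum, then they converge in $\ell^1$ (Scheffé's lemma).

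Put $M_t=(\hat\varphi_{t+1}-\psi_t)\varphi_t^\top$ and $\xi_t=1+|R_{t+1}|+\|\hat\varphi_{t+1}\|$.

**Lemma 3.** *There is a constant $K$ such that almost surely, for all $c,h,y$, as $n\to\infty$,*
$$\textstyle\sum^{(n)}c_tC_t\to hC,\qquad \sum^{(n)}c_tM_t\to0,\qquad \sum^{(n)}c_t\mathbb I\{Y_t=y\}\to hp(y),$$
$$\textstyle\sum^{(n)}c_t\xi_t\le Kh+o(1),\qquad \sum^{(n)}c_tF_t(\theta)=hF(\theta)+o(1)(1+\|\theta\|)\ \text{ uniformly in }\theta.$$

*Proof.* Suppose $X_t$ is $\mathcal H_{t+1}$-measurable and has bounded second moments. Then $\sum_tc_t(X_t-\mathbb E[X_t|\mathcal H_t])$ converges, so in block sums we may replace $X_t$ by its conditional mean. This settles $M_t$ and $\xi_t$.

Now let $X_t$ be one of $C_t$, $\mathbb I\{Y_t=y\}$, $R_{t+1}\varphi_t$, or $\varphi_t\varphi_\pi(S'_t)^\top$ with $\pi\in\mathcal L$. Its conditional mean is a fixed bounded function of $S_t$. By (E) and Scheffé's lemma, $\sum^{(n)}c_tX_t\to h\,\mathbb EX_0$. The claim for $F_t$ follows because $\pi_\theta$ lies in the finite set $\mathcal L$. □

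Fix a sample path on which Lemma 3 holds. The rest of the proof of Theorem 1 is deterministic. *Constants in $O(\cdot)$ do not depend on $n$, $t$ or $h$. Block estimates are asserted for all $n$ beyond a threshold that may depend on $h$.* Thus the errors $o(1)$ in Lemma 3 are $O(h^2)$.

A sequence satisfying $\|z_{t+1}-z_t\|=O(c_t\xi_t)(1+\|z_t\|)$ moves little within a block. Indeed, multiplying the one-step growth factors gives
$$\|z_t-z_n\|\le\big(e^{O(h)}-1\big)(1+\|z_n\|)=O(h)(1+\|z_n\|),\qquad n\le t\le n'.\tag{7}$$

Write $e_t=w_t-w^*(\theta_t)$ and $T_t=1+\|\theta_t\|$.

**Proposition 4.** $\|e_t\|/T_t\to0$.

*Proof.* Use $\beta$-blocks with $h$ small, and let $N=\|e_n\|+T_n$. By (7), the pair $(\theta_t,w_t)$ moves by $O(h)N$ within the block. Since eventually $\alpha_t\le h\beta_t$, the component $\theta_t$ moves by only $O(h^2)N$. Summing (2) and using Lemma 3, we get
$$e_{n'}=e_n+h\big(F(\theta_n)-Cw_n\big)+O(h^2)N=(I-hC)e_n+O(h^2)N.$$
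Let $\lambda>0$ be the least eigenvalue of $C$. Then there is a constant $K_1>0$ such that, for all $\varepsilon\in(0,1]$,
$$\|e_{n'}\|-\varepsilon T_{n'}\le(1-\lambda h)\|e_n\|-\varepsilon T_n+K_1h^2(\|e_n\|+T_n).$$
With $\varepsilon=2K_1h/\lambda$, the right side is at most $(1-\lambda h/2)(\|e_n\|-\varepsilon T_n)$.

Iterating over consecutive blocks shows that $\|e_n\|\le2\varepsilon T_n$ at all sufficiently late block starts. Within those blocks, (7) gives $\|e_t\|=O(h)T_n$ and $T_t\ge T_n/2$. Hence $\limsup\|e_t\|/T_t=O(h)$, and $h$ can be arbitrarily small. □

### 3.3. The distance inequality

From now on we use $\alpha$-blocks.

**Proposition 5.** *Fix $x\in\mathbb R^d$. If $\|\theta_t-x\|<r(x)$ throughout the block $[n,n')$, then*
$$\|\theta_{n'}-x\|^2\le(1-\sigma h)\|\theta_n-x\|^2+h\big(J(x)-J(\theta_n)\big)+O(h^2)T_n^2.\tag{8}$$

*Proof.* Let $v=\theta_n-x$ and $w=w^*(\theta_n)$, both of size $O(T_n)$. Proposition 4 gives $G_t=O(\xi_tT_t)$, so (7) applies to $\theta_t$. Using Proposition 4 once more, we obtain
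$$\|\theta_t-\theta_n\|+\|w_t-w\|=O(h)T_n,\qquad n\le t\le n'.$$
By (4), applied at $\theta_t$,
$$\psi_t^\top v=V_{\theta_n}(S'_t)-V_x(S'_t)+O(h)T_n.$$
This step eliminates $\psi_t$, and with it the discontinuity of the update. Also, by the definition of $F_t$,
$$\gamma\big(V_{\theta_n}(S'_t)-V_x(S'_t)\big)\varphi_t=F_t(\theta_n)-F_t(x)+C_tv.$$
Since $G_t=F_t(\theta_t)-\gamma\psi_t\varphi_t^\top w_t-\gamma M_tw_t$, it follows that
$$v^\top G_t=v^\top\big(F_t(\theta_n)-C_tw-\gamma M_tw\big)-w^\top\big(F_t(\theta_n)-F_t(x)\big)+O(h)\xi_tT_n^2.$$
Multiply by $\alpha_t$ and sum over the block. By Lemma 3 and $F(\theta_n)=Cw$,
$$v^\top(\theta_{n'}-\theta_n)=-h\,w^\top\big(F(\theta_n)-F(x)\big)+O(h^2)T_n^2.$$
Now expand $\|v+(\theta_{n'}-\theta_n)\|^2$ and apply (5). □

### 3.4. Boundedness, convergence and stationarity

*Proof of Theorem 1.* **Boundedness.** Take $x=0$, for which $r(x)=\infty$. Since $J\ge0$, for a small fixed $h$ inequality (8) gives
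$$\|\theta_{n'}\|^2\le(1-\sigma h/2)\|\theta_n\|^2+O(h).$$
Thus $\theta_t$ is bounded at the starts of consecutive blocks, and by (7) at all times. By Proposition 4, $w_t$ is bounded and $e_t\to0$.

**Convergence.** Choose a limit point $x$ of $(\theta_t)$ with $J(x)=\liminf J(\theta_t)$. Then $J(x)-J(\theta_n)\le h$ for all large $n$, so (8) becomes
$$\|\theta_{n'}-x\|^2\le(1-\sigma h)\|\theta_n-x\|^2+K_2h^2\tag{9}$$
for a constant $K_2$. Fix $0<\varepsilon<r(x)/2$. Choose $h\le1/\sigma$ so small that $K_2h\le\sigma\varepsilon^2$ and $\theta_t$ moves by at most $\varepsilon$ within any late block.

If $n$ is large and $\|\theta_n-x\|\le\varepsilon$, the whole block stays within $2\varepsilon$ of $x$, and (9) gives $\|\theta_{n'}-x\|\le\varepsilon$. Such an $n$ exists because $x$ is a limit point. By induction, $\|\theta_t-x\|\le2\varepsilon$ for all $t\ge n$. Hence $\theta_t\to x$ and $w_t\to w^*(x)$.

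**Stationarity.** Take $h=1$. Since $\sum^{(n)}\alpha_tG_t=\theta_{n'}-\theta_n\to0$, Lemma 3 gives
$$\textstyle\gamma\big(\sum^{(n)}\alpha_t\psi_t\varphi_t^\top\big)w^*(x)\to F(x).$$
For large $t$, (4) places $\psi_t$ in the compact convex set $\partial V_x(S'_t)$. Grouping terms by the value $y=(s,a,s')$ of $Y_t$, we can therefore write
$$\textstyle\sum^{(n)}\alpha_t\psi_t\varphi_t^\top=\sum_yp_n(y)\,\psi^n(y)\,\varphi(s,a)^\top,$$
where $p_n(y)=\sum^{(n)}\alpha_t\mathbb I\{Y_t=y\}$ and $\psi^n(y)\in\partial V_x(s')$. By Lemma 3 and Scheffé's lemma, $p_n\to p$ in $\ell^1$. Along a diagonal subsequence, each $\psi^n(y)$ converges to some $\psi(y)\in\partial V_x(s')$. These vectors are bounded by $\Phi$, so we may pass to the limit:
$$\gamma\,\mathbb E[\psi(Y_t)\varphi_t^\top]\,w^*(x)=F(x).$$
This says that $0\in D(x)$. □

### 3.5. The nature of the limit

The proof of Theorem 1 is complete. We now record when the limit belongs to the set $M_0=\{\theta:0\in\partial J(\theta)\}$ of the original statement. When the law of $\hat\varphi_{t+1}$ depends only on $\theta_t$ and $S'_t$, write $B(\theta)=\mathbb E[\hat\varphi_{t+1}(\theta)\varphi_t^\top]$ and $g(\theta)=F(\theta)-\gamma B(\theta)w^*(\theta)$.

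**Corollary 6.** *Almost surely, $\theta_\infty\in M_0$ in each of the following cases.*

*(a) The chain rule $D(\theta)\subset\frac12\partial J(\theta)$ holds at $\theta_\infty$.*

*(b) Every $V_\theta(s)$ is differentiable at $\theta_\infty$. In this case $J(\theta_\infty)=0$.*

*(c) The transitions are independent, and $-2g(\theta)\in\partial J(\theta)$ for all $\theta$, as the original proof asserts.*

*Case (c) also holds with Clarke's subdifferential in both hypothesis and conclusion.*

*Proof.* Let $x=\theta_\infty$. Case (a) is immediate.

For (b), the finitely many closed sets $\Theta_\pi$ cover $\mathbb R^d$, so one has an interior point within $r(x)$ of $x$. For this $\pi$, (4) gives $\partial V_x(s)=\{\varphi_\pi(s)\}$ for all $s$. Thus $D(x)=\{-A_\pi^\top w^*(x)\}$, and (L3) forces $w^*(x)=0$.

For (c), recall that Clarke's subdifferential of a locally Lipschitz function is compact, convex and upper semicontinuous, and agrees with the usual one for convex functions (Clarke, 1983, Chapter 2). The terms $\hat\varphi_{t+1}\varphi_t^\top-B(\theta_t)$ are martingale differences with bounded second moments, so $\sum^{(n)}\alpha_tg(\theta_t)\to0$ for $h=1$. The distance from $-2g(\theta_t)$ to Clarke's subdifferential at $x$ tends to zero. By convexity, that set contains $0$. Under the Fréchet hypothesis, $J$ is itself convex: along any line it consists of finitely many convex quadratic pieces, with a subgradient at every breakpoint. The two subdifferentials then agree. □

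## 4. Counterexamples to stronger statements

**The set $D$ cannot be replaced by $\partial J$.** Two states alternate deterministically, with $d=1$ and $\gamma=\frac12$. The behavior action has feature $1$ in state 1 and $-1$ in state 2. Each state has four other actions, with features $\pm2$ and $\pm4$. The greedy policy selects the feature $4\operatorname{sgn}\theta$, where $\operatorname{sgn}0=-1$. Let the reward in state 1 exceed that in state 2 by $2$. Then
$$V_\theta(s)=4|\theta|,\qquad C=A_\pi=1,\qquad J(\theta)=(1-\theta)^2,\qquad M_0=\{1\}.$$
All the original conditions hold.

First take rewards $(1,-1)$ and start at $(\theta_0,w_0)=(0,1)$. At $\theta=0$ every action is greedy, so $\hat\varphi_{t+1}=2\varphi_t$ is allowed. Both updates vanish, and $\theta_t=0$ forever. The same happens with independent transitions.

On a trajectory, failure does not even require a tie. Take rewards $(-3,-5)$ and $\hat\varphi_{t+1}=4\operatorname{sgn}\theta_t$, and consider the event $S_0=1$, which has probability $\frac12$. At times $2k$ and $2k+1$ use $\alpha=(k+k_0)^{-1}$ and $\beta=\alpha^{2/3}$, with $k_0$ large. Suppose that
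$$|\theta_{2k}|\le3\alpha,\qquad |w_{2k}-1|\le0.1.$$
Up to $O(\alpha)$, the next two values of $G_t$ are $-3-2w_t\operatorname{sgn}\theta_t$ and $5+2w_t\operatorname{sgn}\theta_t$. The first step makes $\theta$ negative. The two steps together therefore change $\theta$ by $-2\alpha\operatorname{sgn}\theta_{2k}$, with error at most $(0.4+O(\beta))\alpha$. So $|\theta_{2k+2}|\le2.5\alpha\le3\alpha_{2k+2}$. Also, (2) gives
$$w_{2k+2}-1=(1-\beta)^2(w_{2k}-1)+O(\beta^2).$$
Both bounds thus persist, and $\theta_t\to0\notin M_0$ from an open set of initial values.

In both cases $0\in D(0)=[-3,1]$, as Theorem 1 requires. Artificial stationary points of this kind are familiar in nonsmooth automatic differentiation (Bolte & Pauwels, 2021).

**Condition (E) is necessary.** Given any behavior process, step sizes and state $s$, take $\gamma=0$, $\varphi\equiv1$, a fixed target policy, and $R_{t+1}=\mathbb I\{S_t=s\}$. The conclusion of Theorem 1 is then $(\theta_t,w_t)\to(\mu(s),0)$. If this holds, summing (1) and (2) over blocks gives exactly (E) for $s$. Steady state alone is not enough: with two equally likely absorbing states, $\theta_t$ tends to $0$ or $1$, whereas $M_0=\{\frac12\}$.

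**Uniformity at the origin matters in (L1).** The proof of Lemma 2 shows that (L1) makes $\pi_\theta$ invariant under positive scaling of $\theta$. So the original theorem, like ours, admits greedy and $\varepsilon$-greedy classes but no nonconstant Gibbs class. If uniformity is required only on compact sets that avoid $0$, boundedness can fail.

To see this, take one state, zero rewards, $\gamma=\frac12$, and two actions with features $\pm1$, the behavior action having feature $1$. With $3\alpha_t\le\beta_t\le1$ and $\theta_0=u_0=1$, define
$$\theta_{t+1}=\theta_t+\alpha_t(2u_t-\theta_t),\qquad u_{t+1}=u_t+\beta_t(\theta_t-u_t).$$
Induction gives $\frac34\theta_t\le u_t\le\theta_t$. Hence $\theta_{t+1}\ge(1+\alpha_t/2)\theta_t$ and $\theta_t\to\infty$.

Using disjoint small bumps, choose a smooth function $V$ with bounded derivative such that $|V|\le\frac12$, $V=0$ on $(-\infty,\frac12]$, $V(\theta_t)=0$ and $V'(\theta_t)=4$. Let $\pi_\theta$ select feature $1$ with probability $\frac12(1+V(\theta)/\theta)$, read as $\frac12$ at $\theta=0$. Then $V_\theta=V(\theta)$, the weakened (L1) holds with the uniform policy as its only limit, and all other conditions hold. Yet with $\hat\varphi_{t+1}=V'(\theta_t)$, the Greedy-GQ iterates are $(\theta_t,-u_t)$.

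## 5. Conclusions and future work

The boundedness and convergence of Greedy-GQ both follow from inequality (8), applied at two different points. The argument needs no descent property of $J$ and no description of its stationary set. The limit either solves the projected Bellman equation exactly or lies where some $V_\theta(s)$ is not differentiable. In the second case it is stationary in the chain-rule sense, but need not be stationary in the Fréchet sense. It would be useful to find conditions on the noise that exclude such artificial limits, and to turn (8) into a rate of convergence.

## A. Results on visit frequencies

The argument below is the standard Poisson-equation method (Benveniste et al., 1990; Kushner & Yin, 2003). Let $P$ be the state transition matrix under the behavior policy.

**Proposition 7.** *Under (S1–S4), condition (E) holds in each of the following cases.*

*(i) The transitions are independent.*

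*(ii) $\sum_k\sup_z|P^k(z,s)-\mu(s)|<\infty$ for each $s$, as holds for uniformly ergodic chains.*

*(iii) The chain is finite and irreducible, and the step sizes are eventually nonincreasing.*

*Proof.* Let $u(z)=\mathbb I\{z=s\}-\mu(s)$. It suffices to show that $\sum_tc_tu(S_t)$ converges almost surely. In case (i), this is martingale convergence.

For the other cases, suppose $U_t$ is a function of $S_t$ and $\sum_t\|U_t\|_\infty^2<\infty$. Then the series with terms
$$U_t-\mathbb E[U_{t+1}|\mathcal H_t]=(U_t-U_{t+1})+\big(U_{t+1}-\mathbb E[U_{t+1}|\mathcal H_t]\big)$$
converges, by telescoping and martingale convergence.

In case (ii), take $U_t=\sum_{k\ge0}c_{t+k}(P^ku)(S_t)$. Its norms are square summable by Minkowski's inequality, and the displayed term equals $c_tu(S_t)$.

In case (iii), solve $u=v-Pv$ and take $U_t=c_tv(S_t)$. The displayed term differs from $c_tu(S_t)$ by $(c_t-c_{t+1})(Pv)(S_t)$, which is absolutely summable. □
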